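# Maximizing Circle of Trust Beyond Two Hops: Approximation Schemes on Bounded-Treewidth and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message posted to selected friends in a social network may be passed on to people who were not meant to see it. The *Maximum Circle of Trust* problem asks for the largest expected audience subject to a bound on the probability of reaching each unwanted target within $\delta$ hops. Shen, Syu, Nguyen and Thai gave a polynomial-time approximation scheme (PTAS) for $\delta=2$ and a bounded number of targets. For $\delta\ge3$ they proved #P-hardness and gave a heuristic.

We give a deterministic PTAS for any number of targets, with every leakage bound met exactly, in three cases. The conditions concern the part of the network, without the poster, that can carry the message to a target.

1. It has bounded treewidth, and $\delta$ is any constant or infinite. This case contains all instances covered by the earlier PTAS.
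2. It is planar, or excludes a fixed apex graph as a minor, and $\delta$ is any constant.
3. It excludes any fixed graph as a minor, and $\delta\le3$.

Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no positive approximation ratio is achievable in polynomial time on planar networks with $\delta=\infty$, or on $K_7$-minor-free networks with $\delta\ge4$.

**Keywords:** Circle of Trust, Information Leakage, Approximation Schemes, Treewidth, Graph Minors

## 1. INTRODUCTION

Online social networks let a user decide who receives a post, but not who hears of it afterwards. Suppose that Dana tells her friends that she is looking for a new job, and that none of her managers should find out. She can leave out the friends who know a manager. The news may still pass from a friend to a former colleague, and from there to her office. Which friends can she afford to tell?

Shen et al. [20] formalized this question as the $\delta$-MCT problem, where $\delta$ limits the number of hops. Their PTAS needs two assumptions: $\delta=2$, and the number $k$ of unwanted targets is bounded. Taking logarithms then turns the problem into $k$-dimensional knapsack. Faster schemes for that problem are known [7, 8], but they apply under the same two assumptions.

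From three hops on, routes to a target share links and the constraints cease to be linear. Rounding the probabilities gives a circle that may exceed the leakage bounds. The usual repair is to remove a few items to make room for the rounding error. It fails here, because many friends can inform the same intermediary, so that removing a few of them changes nothing. Moreover, every target needs its own room.

Let $H$ be the graph of links that can carry the message from a friend to a target (Section 2.2). Our contributions are as follows. All three algorithms allow any number of targets and arbitrary rational probabilities, and none exceeds a leakage bound.

- We give a PTAS when $H$ has bounded treewidth and $\delta$ is a constant or $\infty$ (Theorem 1). For $\delta=2$ the treewidth of $H$ is at most $k$, so this strictly extends the PTAS of [20].
- We give a PTAS for every constant $\delta$ when $H$ excludes a fixed apex graph as a minor (Theorem 3). This includes planar and bounded-genus networks.
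- We give a PTAS for $\delta\le3$ when $H$ excludes any fixed minor (Theorem 4). For $\delta=3$, even computing the leakage of a given circle is #P-hard on such networks.
- Assuming $\mathrm P\ne\mathrm P^{\#\mathrm P}$, we obtain two exact boundaries (Corollary 1). For $\delta=\infty$, a minor-closed class admits a PTAS exactly when it has bounded treewidth. All proper minor-closed classes admit a PTAS exactly when $\delta\le3$.

To our knowledge, these are the first approximation schemes for $\delta\ge3$. The gain is in scope. For two hops and bounded $k$ we do not improve the running time of [7], and our exponents grow very quickly with the treewidth and with $\delta$.

Section 2 defines the problem. Section 3 treats bounded treewidth, and Section 4 treats minor-free networks. Section 5 discusses related work and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Propagation Model

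We use the sharing–mention model of [20]. The network is a simple directed graph $G=(V,E)$ with a source $s$ and a set $T\subseteq V\setminus\{s\}$ of targets. No arc enters $s$, and no arc goes from $s$ to $T$. The out-neighbors of $s$ form the set $N$ of *friends*.

Suppose that $s$ posts to a circle $C\subseteq N$. An arc $(s,i)$ is *live* with the sharing probability $a_i$ if $i\in C$, and is never live otherwise. Every other arc $(u,v)$ is live with the mention probability $p_{uv}$. All arcs are independent. Let $\mathrm{leak}_t(C)$ be the probability of a live path from $s$ to $t$ with at most $\delta$ arcs, where $\delta\in\{2,3,\dots\}\cup\{\infty\}$.

### 2.2 Problem Definition

**Problem 1 ($\delta$-MCT).** *Given the network and thresholds $\tau_t\in[0,1)$, maximize $a(C)=\sum_{i\in C}a_i$ over all $C\subseteq N$ with $\mathrm{leak}_t(C)\le\tau_t$ for every $t\in T$.*

Every subset of a feasible circle is feasible. All numbers are rational. We write $n=|V|+|E|$, $L$ for the bit length of the input, and $Q\le2^L$ for the product of the denominators of the arc probabilities. Every event determined by the live arcs has a probability that is a multiple of $1/Q$. The error parameter is $\varepsilon\in(0,1)$.

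We delete every arc of $G-s$ that lies on no walk of at most $\delta$ arcs from $s$ to a target. We then delete isolated targets. This changes no constraint. The *propagation graph* $H$ is the undirected graph underlying what remains of $G-s$. If $\delta=2$, every edge of $H$ meets $T$, so $H$ has treewidth at most $|T|$.

## 3. $\delta$-MCT WITH BOUNDED TREEWIDTH

Fix $\delta$ and a bound $w$ on the treewidth of $H$. Constants in this section depend only on $w$ and $\delta$. We assume $T\neq\emptyset$.

The algorithm finds the best circle that has a feasibility certificate whose entries come from grids of polynomial size. The analysis shows that an optimal circle acquires such a certificate after losing an $\varepsilon$ fraction of its value.

### 3.1 Sides and Patterns

An *atom* is either an arc or a *marker*. There is one marker for each target $t$, and it contains only the vertex $t$.

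In polynomial time we can find a rooted binary tree decomposition of $H$ of width at most $3w+2$ and depth $O(\log n)$ [5, 6]. Add $s$ to every bag. Assign each atom to a bag containing its vertices, and attach the atoms of each bag to it as a balanced binary tree. After splitting nodes with three children, removing empty branches and suppressing nodes with one child, we have a full binary tree $\mathcal T$. Its leaves are the atoms and its height is $h=O(\log n)$.

Each node $x$ has two *sides*: $\mathrm{In}(x)$ consists of the atoms below $x$, and $\mathrm{Out}(x)$ of all other atoms. Sides are distinguished by their names even if they are equal as sets. Let $N_x$ be the set of friends $i$ with $(s,i)\in\mathrm{In}(x)$. The *boundary* $\partial S$ of a side $S$ consists of $s$ and the vertices that occur in atoms both inside and outside $S$. It lies in one bag, so $|\partial S|\le3w+4$.

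If $x$ has children $x_1,x_2$, in either order, then
$$\mathrm{In}(x)=\mathrm{In}(x_1)\sqcup\mathrm{In}(x_2),\qquad \mathrm{Out}(x_1)=\mathrm{Out}(x)\sqcup\mathrm{In}(x_2).$$
In each equation, the two sides on the right are the *constituents* of the side on the left. Give $\mathrm{In}(x)$ the *rank* $\mathrm{height}(x)$, and $\mathrm{Out}(x)$ the rank $h+\mathrm{depth}(x)$. Ranks lie in $[0,2h]$, and constituents have smaller rank.

Add one edge above the root. We can then view $\mathrm{In}(x)$ and $\mathrm{Out}(x)$ as the upward and downward directions of the edge above $x$. We call $y$ a *node of* $S$ if a chain of sides leads from $\mathrm{In}(y)$ to $S$, each a constituent of the next. This chain is a directed path in the tree, so it is unique, and it has at most $2h$ steps. The nodes of $S$ form at most $h$ complete subtrees, whose leaves are the atoms of $S$.

A *pattern* on $S$ is a $\partial S\times\partial S$ matrix with entries in $\{0,\dots,\delta,\infty\}$. The live arcs of $S$ determine the pattern of their directed distances, with values above $\delta$ replaced by $\infty$. For $\delta=\infty$ we use only the entries $0$ (reachable) and $\infty$. Let $D\ge2$ be a constant bounding the number of patterns on a side. A set $\Phi$ of patterns is an *up-set* if it is closed under decreasing entries. For distributions on patterns, write $\mu\preceq\nu$ if $\mu(\Phi)\le\nu(\Phi)$ for all up-sets $\Phi$.

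Let $S$ have constituents $S_1,S_2$. Then $\partial S\subseteq\partial S_1\cup\partial S_2$, and a path can switch between $S_1$ and $S_2$ only at $\partial S_1\cap\partial S_2$. Hence the pattern of $S$ is a monotone function $\sigma_1\circ\sigma_2$ of the two patterns, given by a shortest-path computation on $\partial S_1\cup\partial S_2$. For distributions, let $\mu_1\circ\mu_2$ be the law of $\sigma_1\circ\sigma_2$ for independent $\sigma_j\sim\mu_j$. This operation is bilinear and preserves $\preceq$ in each argument.

Let $\mu_S^C$ be the law of the pattern of $S$ under the circle $C$. Then
$$\mu_S^C=\mu_{S_1}^C\circ\mu_{S_2}^C,\qquad \mu_S^{C'}\preceq\mu_S^C\quad\text{for }C'\subseteq C. \tag{1}$$
If $x$ is the marker of $t$, then $\mathrm{Out}(x)$ contains all arcs and has boundary $\{s,t\}$. Thus $\mathrm{leak}_t(C)=\mu^C_{\mathrm{Out}(x)}(\Phi_t)$, where $\Phi_t$ is the up-set of patterns with a finite $(s,t)$ entry.

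### 3.2 PTAS Algorithm

Let $K$ be the constant that Lemma 2 below provides for $c=3D^2+5$. Set
$$B=\lceil K(h+1)/\varepsilon\rceil,\qquad R=h+B,\qquad \Gamma=D^{4h+2}.$$

A *front* of $S$ is obtained from the roots of its subtrees by repeatedly replacing an inner node with its two children. The sets $\mathrm{In}(y)$, for $y$ in a front, partition $S$. Their patterns determine the pattern of $S$ through repeated use of $\circ$.

A *skeleton* of $S$ is a front with at most $R$ nodes, together with a law for each node $y$ of the front:

- a leaf receives $\mu^\emptyset_{\mathrm{In}(y)}$ or $\mu^N_{\mathrm{In}(y)}$;
- an inner node receives the law of $\psi(\beta)$, where $\beta\sim\mu^\emptyset_{\mathrm{In}(y)}$ and $\psi$ is any map from patterns to patterns.

Combining these laws by $\circ$ gives a law on the patterns of $S$. The probability it assigns to $\Phi$ is the skeleton's *value* on $\Phi$. The *grid* $\Theta(S,\Phi)$ consists of all numbers $F^*+z2^{-j}$, where $F^*$ is such a value and $j,z$ are integers with
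$$0\le j\le\log_2Q+4h+2,\qquad |z|\le4\cdot16^h(2RD^R\Gamma+1). \tag{2}$$

A *certificate* for $C$ chooses $b_S(\Phi)\in\Theta(S,\Phi)$ for every side $S$ and up-set $\Phi$. Let $P_S$ be the polytope of distributions $\mu$ with $\mu(\Phi)\le b_S(\Phi)$ for all $\Phi$. We require:

- **(C1)** $\mu_S^C\in P_S$ if $S$ is $\mathrm{Out}(\text{root})$, or is $\mathrm{In}(x)$ for a leaf $x$.
- **(C2)** If $S$ has constituents $S_1,S_2$, then $\mu_1\circ\mu_2\in P_S$ for all $\mu_1\in P_{S_1}$ and $\mu_2\in P_{S_2}$.
- **(C3)** $b_{\mathrm{Out}(x)}(\Phi_t)\le\tau_t$ if $x$ is the marker of $t$.

**Algorithm 1: PTAS for bounded treewidth**

1. Construct $\mathcal T$ and the grids. A *state* of a node $x$ is a choice of $(b_{\mathrm{In}(x)},b_{\mathrm{Out}(x)})$.
2. For each leaf $x$ and each state, record the largest $a(C\cap N_x)$ for which the conditions (C1) and (C3) at $x$ hold, or $-\infty$ if there is none.
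3. Proceed upward. For a state of an inner node $x$, record the largest sum of the values recorded for states of its children $x_1,x_2$, subject to (C2) for $\mathrm{In}(x)$, $\mathrm{Out}(x_1)$ and $\mathrm{Out}(x_2)$.
4. Take the best root state satisfying (C1), and trace back to obtain $C$.

Every condition involves only one node and its children. Hence the algorithm returns a circle of maximum value among those with a certificate.

**Lemma 1.** *A circle with a certificate is feasible.*

*Proof.* By (1), (C1), (C2) and induction on rank, $\mu_S^C\in P_S$ for every side. Now (C3) gives $\mathrm{leak}_t(C)\le\tau_t$. □

### 3.3 Creating Slack on All Sides at Once

We first need a hitting-set lemma. Its proof is the quasi-uniform sampling argument of Varadarajan [22] and Chan et al. [9], given here in the form we use.

Consider a family of lists, each a sequence of distinct elements of a finite set $U$ with weights $\omega\ge0$. An *$l$-head in* $X\subseteq U$ is the set of the first $l$ entries of a list that lie in $X$, provided that the list has this many entries in $X$.

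**Lemma 2.** *Suppose that for all $X\subseteq U$ and $l\ge1$ there are at most $|X|(2l)^c$ distinct $l$-heads in $X$. Then for all $X$ and $l$, some $Z\subseteq X$ meets every $l$-head in $X$ and has $\omega(Z)\le K\omega(X)/l$. Here $K$ depends only on $c$.*

*Proof.* Choose $l_0\ge1000$ such that $(2l)^{c+1}e^{-2l^{1/3}}\le l^{-4/3}$ for $l>l_0$. Put $l'=\lceil l/2-l^{2/3}\rceil$. Define $\kappa(l)=l_0$ for $l\le l_0$, and $\kappa(l)=(1+5l^{-1/3})\kappa(l')$ otherwise. Since $1\le l'\le l/2$ for $l>l_0$, summing a geometric series gives $\kappa(l)\le12l_0=:K$.

We prove the bound $\kappa(l)\omega(X)/l$ by induction on $l$. For $l\le l_0$, take $Z=X$.

Let $l>l_0$. An $l$-head in $X$ that is contained in $Y\subseteq X$ is also an $l$-head in $Y$. So every nonempty $Y\subseteq X$ has an element lying in at most $(2l)^{c+1}$ of the heads contained in $Y$. Starting from $Y=X$, assign these heads to that element, delete it, and repeat. Every head is assigned to one of its members, and no element receives more than $(2l)^{c+1}$ heads.

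Form $X'$ by keeping each element of $X$ independently with probability $1/2$. A head *fails* if fewer than $l'$ of its members are kept. By Hoeffding's inequality, this has probability at most $e^{-2l^{1/3}}$. A head that does not fail contains an $l'$-head in $X'$.

Let $Z$ consist of the elements assigned to failed heads, together with the set given by induction for $X'$ and $l'$. It meets every $l$-head in $X$. Since $l/(2l')\le1+4l^{-1/3}$,
$$\mathbb E\,\omega(Z)\le\Big(l^{-4/3}+\frac{\kappa(l')}{2l'}\Big)\omega(X)\le\frac{\kappa(l)}{l}\,\omega(X).\qquad\square$$

Fix an optimal circle $C$. For a side $S$, an up-set $\Phi$ and a node $y$ of $S$, define the *influence*
$$\mathrm{inf}_{S,\Phi}(y)=\mu_S^C(\Phi)-\mu_S^{C\setminus N_y}(\Phi).$$
It measures the effect of removing the whole group $N_y$, so it also detects friends who matter only jointly.

**Lemma 3.** *There is $C'\subseteq C$ with $a(C')\ge(1-\varepsilon)a(C)$ and the following property. For every $S$ and $\Phi$, with $g=\mu_S^C(\Phi)-\mu_S^{C'}(\Phi)$, fewer than $B$ nodes of $S$ have influence greater than $\Gamma g$.*

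*Proof.* **Step 1: scores.** Use the same arc coins for all circles. For a node $y$ of $S$ and a pair $\pi=(\sigma',\sigma)$ of distinct patterns, let $f_S(y,\pi)$ be the probability that $S$ has pattern $\sigma'$ under $C\setminus N_y$ and pattern $\sigma$ under $C$.

Suppose that $S$ has constituents $S_1,S_2$ and that $y$ is a node of $S_1$. Equal patterns on $S_1$ give equal patterns on $S$, so
$$f_S(y,\pi)=\sum_{\pi_1}A(\pi,\pi_1)f_{S_1}(y,\pi_1).$$
The nonnegative matrix $A$ is determined by $S$, $S_1$ and $\mu^C_{S_2}$. It does not depend on $y$.

Define $\hat f$ by the same recursion with the sum replaced by a maximum, starting from $\hat f_{\mathrm{In}(y)}(y,\cdot)=f_{\mathrm{In}(y)}(y,\cdot)$. Put $\hat f_S(y,\cdot)=0$ if $y$ is not a node of $S$. Let $\mathrm{score}_{S,\Phi}(y)$ be the maximum of $\hat f_S(y,(\sigma',\sigma))$ over $\sigma\in\Phi$ and $\sigma'\notin\Phi$, or $0$ if there is no such pair. The influence is the sum of $f_S$ over the same pairs. Each sum has at most $D^2$ terms and a chain has at most $2h$ steps. Hence, for nodes $y$ of $S$,
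$$\mathrm{score}_{S,\Phi}(y)\le\mathrm{inf}_{S,\Phi}(y)\le\Gamma\,\mathrm{score}_{S,\Phi}(y). \tag{3}$$
For each $(S,\Phi)$, list the nodes of positive score in decreasing order of score. Break all ties by one fixed order on the nodes.

**Step 2: counting heads.** Let $Y$ be a nonempty set of nodes. Its closure $Y^*$ under lowest common ancestors has fewer than $2|Y|$ nodes. Mark the at most $6|Y|$ tree edges incident with $Y^*$. Deleting them leaves at most $6|Y|+1$ components.

Each component is incident with at most three marked edges. This is clear for a component consisting of a node of $Y^*$. Any other component has at most one marked edge above it. It also has at most one below it, since otherwise it would contain the lowest common ancestor of two nodes of $Y^*$.

If the edge of $S$ is marked, call $S$ its own only *gate*. Otherwise the gates of $S$ are the marked edges incident with its component, directed into that component. There are at most $12|Y|+6|Y|+1\le19|Y|$ different sets of gates.

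For $y\in Y$, the edge of $\mathrm{In}(y)$ is marked. So a chain from $\mathrm{In}(y)$ to $S$ must pass through a gate, and the matrices on the rest of the chain do not depend on $y$. Therefore
$$\mathrm{score}_{S,\Phi}(y)=\max_{\text{gates }S',\ \pi}\ \alpha(S',\pi)\,\hat f_{S'}(y,\pi)\qquad(y\in Y), \tag{4}$$
with coefficients $\alpha\ge0$ that depend on $(S,\Phi)$ but not on $y$. A gate with no chain to $S$ has coefficients $0$.

Each pair $(S',\pi)$ orders $Y$ by decreasing $\hat f_{S'}(\cdot,\pi)$, with the fixed tie-breaking. Consider an $l$-head in $Y$ of the list of $(S,\Phi)$, and let $\theta>0$ be the score of its last entry $y_0$. By (4), a node $y\in Y$ is in the head exactly when some term on the right exceeds $\theta$, or equals $\theta$ with $y$ no later than $y_0$ in the fixed order.

The head is thus a union of initial segments of the at most $3D^2$ orders belonging to the gates. Each segment has length at most $l$. So the number of $l$-heads in $Y$ is at most
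$$19|Y|(l+1)^{3D^2}\le|Y|(2l)^{3D^2+5}.$$

**Step 3: removing friends.** Give node $y$ the weight $a(C\cap N_y)$. The total weight is at most $(h+1)a(C)$. By Lemma 2, some set $Z$ of weight at most $\varepsilon a(C)$ meets the first $B$ entries of every list of length at least $B$. Put $C'=C\setminus\bigcup_{y\in Z}N_y$.

Fix $(S,\Phi)$. If its list has fewer than $B$ entries, then by (3) fewer than $B$ nodes have positive influence. Otherwise some $y^*\in Z$ is among the first $B$ entries, and $g\ge\mathrm{inf}_{S,\Phi}(y^*)\ge\mathrm{score}_{S,\Phi}(y^*)$. By (3), both $y^*$ and every node of $S$ outside the first $B$ entries have influence at most $\Gamma g$. □

The sets $Z$ and $C'$ are used only in the analysis. The algorithm never computes them.

### 3.4 Approximation Ratio and Running Time

We next show that a few bits per node of a front suffice to locate a probability, up to an error controlled by the influences.

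**Lemma 4.** *Let $y_1,\dots,y_r$ be a front of $S$ with $r\le R$. Suppose that its inner nodes have influence at most $\theta\ge0$ for $(S,\Phi)$. Then some skeleton has a value $F^*$ on $\Phi$ with $|\mu_S^C(\Phi)-F^*|\le2RD^R\theta$.*

*Proof.* Let $\beta_j$ and $\sigma_j$ be the patterns of $\mathrm{In}(y_j)$ under $\emptyset$ and under $C$, using the same coins. The pairs $(\beta_j,\sigma_j)$ are independent. Let $\chi(\sigma_1,\dots,\sigma_r)$ indicate that the combined pattern is in $\Phi$. By monotonicity, the influence of $y_j$ is the probability that $\chi$ changes when $\sigma_j$ is replaced by $\beta_j$.

For an inner node $y_j$, let $\psi_j(\beta)$ be a most likely value of $\sigma_j$ given $\beta_j=\beta$, and put $\sigma_j^*=\psi_j(\beta_j)$. For a leaf, put $\sigma_j^*=\sigma_j$; its law is one of the two allowed laws. This defines a skeleton with value $F^*=\mathbb E\,\chi(\sigma_1^*,\dots,\sigma_r^*)$. A most likely value has conditional probability at least $1/D$. So the law of $(\beta_j,\sigma_j^*)$ is pointwise at most $D$ times that of $(\beta_j,\sigma_j)$.

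Replace $\sigma_j$ by $\sigma_j^*$ for $j=1,\dots,r$ in turn. A step at a leaf changes nothing. If a step at an inner node changes $\chi$, then at least one of
$$\chi(\sigma^*_{<j},\sigma_j,\sigma_{>j}),\qquad\chi(\sigma^*_{<j},\sigma^*_j,\sigma_{>j})$$
differs from $\chi(\sigma^*_{<j},\beta_j,\sigma_{>j})$. By the pointwise bound, each of these two events has probability at most $D^j$ times the influence of $y_j$. Summing over $j$ proves the claim. □

**Lemma 5.** *Algorithm 1 returns a feasible circle of value at least $(1-\varepsilon)a(C)$.*

*Proof.* By Lemma 1, it suffices to construct a certificate for the circle $C'$ of Lemma 3. Put
$$\lambda_S=4^{\mathrm{rank}(S)-2h}\in[16^{-h},1],\qquad m_S(\lambda)=(1-\lambda)\mu_S^{C'}+\lambda\mu_S^C.$$
By (1), $m_S(\lambda)$ increases with $\lambda$ in the order $\preceq$. We claim that every grid contains a number $b_S(\Phi)$ with
$$m_S(\lambda_S/2)(\Phi)\le b_S(\Phi)\le m_S(\lambda_S)(\Phi). \tag{5}$$

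Let $g$ be as in Lemma 3. Start from the roots of the subtrees of $S$, and expand inner nodes of influence greater than $\Gamma g$ as long as possible. There are fewer than $B$ expansions, so the resulting front has at most $R$ nodes. Lemma 4 gives a value $F^*$ within $2RD^R\Gamma g$ of $\mu_S^C(\Phi)$.

If $g=0$, then $F^*$ itself satisfies (5). Otherwise $g\ge1/Q$. Choose $j$ with $\lambda_Sg/4<2^{-j}\le\lambda_Sg/2$. The interval in (5) has length $\lambda_Sg/2$, so it contains a number $F^*+z2^{-j}$ with $z$ an integer. The interval lies within distance $(2RD^R\Gamma+1)g$ of $F^*$. Hence $j$ and $z$ satisfy (2), which proves the claim.

The left inequality of (5) gives (C1) for $C'$. The right inequality gives (C3), because $C$ is feasible.

For (C2), write $\lambda=\lambda_S$, and take $\mu_1\in P_{S_1}$ and $\mu_2\in P_{S_2}$. Constituents have smaller rank, so (5) gives $\mu_1\preceq m_{S_1}(\lambda/4)$ and $\mu_2\preceq m_{S_2}(\lambda/4)$. Expand $m_{S_1}(\lambda/4)\circ m_{S_2}(\lambda/4)$ by bilinearity. The term $\mu_S^{C'}$ has weight $(1-\lambda/4)^2\ge1-\lambda/2$. The laws in the other three terms are $\preceq\mu_S^C$. Thus $\mu_1\circ\mu_2\preceq m_S(\lambda/2)$, and (5) shows that $\mu_1\circ\mu_2\in P_S$. □

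**Lemma 6.** *Algorithm 1 runs in time $n^{O(1/\varepsilon)}L^{O(1)}$.*

*Proof.* A front with at most $R$ nodes is described by a preorder traversal recording which nodes are expanded. This is a prefix-free code of length at most $2R$. So a side has at most $4^RD^{DR}$ skeletons. Their values are multiples of $1/Q$ and can be computed exactly in polynomial time.

By (2), each grid has $2^{O(R)}L$ elements, each of bit length polynomial in $L$ and $R$. A state consists of at most $2\cdot2^D$ grid elements, so a node has $2^{O(R)}L^{O(1)}$ states. Step 3 examines triples of states. By bilinearity, (C2) need only be tested on pairs of vertices of two polytopes, each of constant dimension and with a constant number of constraints. Finally, $R=O(\varepsilon^{-1}\log n)$. □

Lemmas 5 and 6 give our main result.

**Theorem 1.** *Fix $w$ and $\delta\in\{2,3,\dots\}\cup\{\infty\}$. If $H$ has treewidth at most $w$, then for any number of targets a feasible $(1-\varepsilon)$-approximate solution of $\delta$-MCT can be found deterministically in time $n^{O(1/\varepsilon)}L^{O(1)}$. The implied constants depend only on $w$ and $\delta$.*

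## 4. $\delta$-MCT ON MINOR-FREE NETWORKS

We first locate the cases that cannot be approximated, and then give two reductions to Theorem 1.

### 4.1 Hardness

The following reductions use reliability counting, as does the #P-hardness proof in [20].

**Theorem 2.** *Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no polynomial-time algorithm for $\delta$-MCT returns a feasible circle of positive value whenever one exists. This holds with one friend and one target in each of these cases:*

1. *$\delta=\infty$ and $H$ is planar;*
2. *$\delta\ge4$ and $H$ has no $K_7$ minor.*

*Proof.* Let there be one friend $i$, with $a_i=1$. Such an algorithm decides whether $\mathrm{leak}_t(\{i\})\le\tau_t$. Binary search over multiples of $1/Q$ then computes this probability exactly.

In case 1, the probability is the two-terminal reliability from $i$ to $t$ in an arbitrary planar digraph. Computing it is #P-hard [18].

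In case 2, take a planar bipartite graph with parts $U_1,U_2$, and direct its edges from $U_1$ to $U_2$ with probability $1$. Add arcs of probability $1/2$ from $i$ to all of $U_1$, and from all of $U_2$ to $t$. There is no leak exactly when the vertices of $U_1\cup U_2$ whose added arcs are live form an independent set. So the probability determines the number of independent sets, which is #P-hard to compute for planar bipartite graphs [21]. Deleting two vertices makes $H$ planar, so $H$ has no $K_7$ minor. □

If we omit $i$ and make every vertex of $U_1$ a friend with sharing probability $1/2$, then evaluating $\mathrm{leak}_t(N)$ is #P-hard for $\delta=3$ on $K_6$-minor-free networks. Theorem 4 will nevertheless give a PTAS there.

Bounded degree cannot replace our structural assumptions, even for $\delta=2$. Given a cubic graph, make its vertices friends with $a_i=1$ and its edges targets, and set all mention probabilities and thresholds to $1/2$. The feasible circles are the independent sets, so the problem is APX-hard [2].

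### 4.2 PTAS for Apex-Minor-Free Networks

An *apex graph* becomes planar after the deletion of one vertex. By Eppstein's theorem [14], in a graph that excludes a fixed apex graph as a minor, any $M$ consecutive breadth-first layers induce treewidth bounded by a function of $M$. We apply Baker's shifting method [3].

**Theorem 3.** *Fix a finite $\delta$ and an apex graph. If $H$ excludes that graph as a minor, then $\delta$-MCT has a deterministic PTAS for any number of targets.*

*Proof.* Layer each component of $H$ by breadth-first search. Put $q=\lceil2/\varepsilon\rceil$ and $M=2\delta q$. For $0\le j<q$, form an instance by deleting the arc $(s,i)$ for every friend whose layer, modulo $M$, lies in $[2\delta j,2\delta(j+1))$. Circles of the remaining friends have unchanged leakage.

Every edge of the new propagation graph lies on a walk of at most $\delta-1$ edges of $H$ from a remaining friend. Such walks avoid the two middle layers of each excluded band. So each component of the new propagation graph lies in at most $M$ consecutive layers and has bounded treewidth.

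Apply Theorem 1 with error $\varepsilon/2$ to all $q$ instances and return the best circle. Each friend is excluded once, so some instance retains a $1-1/q$ fraction of the optimum. The ratio is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. □

### 4.3 PTAS for Minor-Free Networks when $\delta\le3$

Given a linear order on $V(H)$, let $W_r(v)$ be the set of vertices $u$ joined to $v$ by a path of length at most $r$ on which $u$ is the smallest vertex. In particular, $v\in W_r(v)$. We use two facts about graphs that exclude a fixed minor. The constants $d$ and $\gamma$ depend only on that minor.

- An order with $|W_4(v)|\le d$ for all $v$ exists [16] and can be found in polynomial time [12].
- For every $q\ge2$, the vertices can be partitioned in polynomial time into $q$ classes so that deleting any one class leaves treewidth at most $\gamma q$ [10].

**Theorem 4.** *Fix $\delta\in\{2,3\}$ and any graph. If $H$ excludes that graph as a minor, then $\delta$-MCT has a deterministic PTAS for any number of targets.*

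*Proof.* For every $v$ and $u\in W_4(v)$, fix a path witnessing this membership. Take the partition with $q=\lceil10d^2/\varepsilon\rceil$, and consider one class $X$. Call $v$ *safe* if all its witnessing paths avoid $X$. Call a friend $i$ *retained* if all vertices of $W_2(i)$ are safe.

A friend fails to be retained for at most $5d^2$ classes. So for some class, the retained friends carry a $1-\varepsilon/2$ fraction of an optimal circle. For each class we build a network $G'$ of bounded treewidth in which circles of retained friends have the same leakage as in $G$. Applying Theorem 1 with error $\varepsilon/2$ to each $G'$ then proves the theorem.

**The network $G'$.** Start with $s$, its arcs to retained friends, the safe vertices, and all arcs between safe vertices. Add each unsafe target as a vertex with no outgoing arcs.

Call an arc $(v,t)$ of $G$ into a target *direct* if $v$ is safe, and either $t$ is safe or $v<t$. Include all direct arcs. For every other arc $(v,t)$ into a target, create a private copy $v_t$ of $v$. Give it the arc $(v_t,t)$, and an arc $(i,v_t)$ for each arc $(i,v)$ from a retained friend. Copied arcs keep their probabilities and are independent.

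**Leakage is preserved.** Every arc $(i,t)$ from a retained friend to a target is direct. Indeed, $i$ is safe, and if $t$ is unsafe then $t\notin W_2(i)$, so $i<t$.

Fix $t$, and consider the paths $s,i,t$ and $s,i,v,t$ of $G$ with $i$ retained. They correspond bijectively to the $s$–$t$ paths of at most three arcs in $G'$: replace $v$ by $v_t$ exactly when $(v,t)$ is not direct. The correspondence preserves lengths. Each arc on these paths has exactly one counterpart on the corresponding paths, with the same probability. Hence $\mathrm{leak}_t$ is unchanged.

**The treewidth is bounded.** Let $H^*$ be the graph on the safe vertices in which distinct $u,v$ are adjacent if $u\in W_4(v)$ or $v\in W_4(u)$. It contains all edges of $H$ between safe vertices. For every vertex $v$, the safe part of $W_2(v)$ is a clique of $H^*$, as we see by concatenating two witnessing paths.

Take a tree decomposition of $H-X$ of width at most $\gamma q$. Let $W'(z)\subseteq W_4(z)$ be defined like $W_4(z)$, but using only paths in $H-X$. Replace every bag by the union of $W'(z)$ over its members $z$. For each $u$, the set $\{z:u\in W'(z)\}$ is connected in $H-X$, so the new bags containing $u$ form a subtree. Also $W'(v)=W_4(v)$ for safe $v$. Restricting the bags to safe vertices therefore gives a decomposition of $H^*$ with bags of size at most $d(\gamma q+1)$.

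It remains to attach the copies and the unsafe targets.

*Case 1: $t$ is safe.* A copy $v_t$ exists only for unsafe $v$. So every retained friend $i$ with an arc to $v$ has $i<v$. If $t<v$, all neighbors of $v_t$ lie in $W_2(v)$. If $v<t$, they all lie in $W_2(t)$. In both cases they are safe, so they form a clique of $H^*$.

*Case 2: $t$ is unsafe.* The tail of a direct arc into $t$ is safe and lies in $W_2(t)$. Now let a retained friend $i$ have an arc to a copy $v_t$. The smallest vertex of the path $i,v,t$ lies in $W_2(i)$, so it is safe and is not $t$. It is not $v$ either, since then $(v,t)$ would be direct. So it is $i$, and $i\in W_2(t)$. Thus the star formed by $t$ and its copies is attached only to the safe part of $W_2(t)$, which is a clique of $H^*$.

Every clique lies in a bag. So each copy in Case 1, and each star in Case 2, can be added using new bags with at most two extra vertices. The treewidth of $G'-s$ is therefore at most $d(\gamma q+1)+1$. □

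**Corollary 1.** *Assume $\mathrm P\ne\mathrm P^{\#\mathrm P}$.*

1. *For a minor-closed class $\mathcal G$, the $\infty$-MCT problem with $H\in\mathcal G$ has a PTAS if and only if $\mathcal G$ has bounded treewidth.*
2. *For fixed $\delta$, the $\delta$-MCT problem has a PTAS on every proper minor-closed class if and only if $\delta\le3$.*

*Proof.* A minor-closed class of unbounded treewidth contains all planar graphs [19]. So part 1 follows from Theorems 1 and 2. Part 2 follows from Theorems 2 and 4. □

## 5. RELATED WORK

The problem and its first approximation schemes are due to Shen et al. [20]; see also Dinh, Shen and Thai [11]. For the $k$-dimensional knapsack problem behind the two-hop case, Caprara et al. [8] obtained time $O(n^{\lceil k/\varepsilon\rceil-k})$. Bringmann, Kulik and Węgrzycki [7] recently reduced this to $n^{(k-1)/(2\varepsilon)+O(k)}$.

The closest work in method is the PTAS of Ahmadian and Friggstad [1] for generalized demand matching on minor-free graphs. Their constraints are linear, and each item occurs in two of them. The idea of discarding part of an optimum to pay for rounding appears there and in [7]. Lemmas 3 to 5 carry it out for reachability probabilities, where whole groups must be discarded and one friend may affect every target. Bienstock and Muñoz [4] treat polynomial constraints of bounded treewidth, but allow a small violation.

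Lemma 2 comes from [9, 22]. In Section 4.3, the idea of dropping a friend when one of boundedly many witnessing paths meets a deleted class follows Dvořák and Lahiri [13].

A given circle can be evaluated exactly on bounded treewidth by dynamic programming; see [17] for a recent treatment of cascades. Feng, Fu and Guo [15] gave a fully polynomial randomized approximation scheme for two-terminal reliability on general graphs. An estimate does not decide an exact threshold, so their result is consistent with Theorem 2.

## 6. CONCLUSION

The limits of two hops and boundedly many targets can both be removed from the PTAS for Maximum Circle of Trust when the propagation graph has bounded treewidth. For a constant number of hops the same holds on apex-minor-free networks, and for at most three hops it holds on all minor-free networks. No leakage bound has to be relaxed.

Two questions remain. For finite $\delta\ge4$, we have not classified the minor-closed classes that lie between Theorems 2 and 3. It would also be useful to reduce the dependence of the exponent on the treewidth, which is far too large for practical use.
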